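# A Short Convergence Proof for Virtual Nesting Controls Under Customer Choice Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic gradient algorithm of van Ryzin and Vulcano (2008) for setting protection levels on a network with randomly perturbed capacities. Their main theorem asserts five regularity conditions, and convergence in probability to the set of Kuhn–Tucker points when that set is connected. We give an elementary proof of almost sure convergence that does not need connectedness. When expected revenue is differentiable, all five conditions hold, and convergence follows from one lemma about the booking process and one telescoping inequality.

Differentiability is itself among the asserted conditions, and a two-leg example shows that it can fail. We prove the other four conditions in every instance. For the algorithm's step sizes $a/k$ we also prove convergence in every instance, using one-sided gradients at ties and Kuhn–Tucker points in Clarke's sense at kinks.

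*Key words:* revenue management; virtual nesting; customer choice; stochastic approximation; almost sure convergence

## 1. Introduction

Virtual nesting rations the seats of an airline network through a few protection levels on each leg. When customers substitute among products, expected revenue has no convenient formula in terms of these levels. Van Ryzin and Vulcano (2008), hereafter vRV, optimize it by following gradients of simulated revenue. Their Theorem 1 states that five conditions hold and that the iterates converge in probability to the Kuhn–Tucker set, provided this set is connected. They check the conditions using results in an online appendix, and obtain convergence from Theorem 6.3.1 of Kushner and Clark (1978).

More direct tools have since appeared. Davis and Drusvyatskiy (2018) showed that the Moreau envelope is a Lyapunov function for projected stochastic gradient methods. Li and Milzarek (2022, Corollary 3.6) used it to prove almost sure convergence, and theirs is the shortest earlier route that we know. It requires a Lipschitz gradient, which is more than the conditions of vRV supply. It also uses smoothness of the envelope, the supermartingale convergence theorem, and an argument on crossing subsequences.

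For nonsmooth objectives, convergence results are given by Ermoliev and Norkin (1998), Davis et al. (2020), Bolte et al. (2022), and Traoré (2026). To show that every limit point is stationary, they use a Sard-type property of the critical values, either assumed or derived from further smoothness. Lai and Song (2025) and Chzhen and Schechtman (2026) analyze deterministic subgradient methods through nested neighborhoods of the sets on which the objective has kinks.

Our proof starts from the fact that each protection level is reached at most once during booking. Together with the capacity perturbation of vRV, this gives expected revenue a Lipschitz gradient on each of finitely many polytopes. In the differentiable case we then use the one-step inequality of Davis and Drusvyatskiy, but track only the gap between the envelope and the objective. The square of this gap has summable increments, so none of the three further tools of Li and Milzarek is needed.

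One assertion of the original theorem cannot be proved. Under the assumptions printed in vRV, expected revenue need not be differentiable. (We have not seen their online appendix.) We therefore add a direct argument for step sizes $a/k$ that covers kinks and needs no Sard property. It borrows the idea of nested scales from Lai and Song and from Chzhen and Schechtman, and it compares distances to a fixed point in the spirit of Ermoliev and Norkin. Beyond elementary facts, the proofs use only Doob's maximal inequality and, for kinks, Hoffman's error bound for linear inequalities.

Section 2 describes the model and §3 proves convergence. Section 4 gives examples with and without differentiability, and §5 concludes. The appendix proves the lemma on the revenue function.

### 1.1. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $B(y,\delta)$ for a closed ball, and $s^+=\max\{s,0\}$. The abbreviation a.s. stands for almost surely. Derivatives at the boundary of the feasible set are taken from within that set.

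## 2. Model Formulation

The model is the perturbed problem (A1)–(A2) of vRV. There are $m$ legs with initial capacities $x_i^0>0$, and $n$ products with fare vector $r$. The incidence matrix is $A=[a_{ij}]\in\{0,1\}^{m\times n}$. We identify its column $A_j$ with the nonempty set of legs used by product $j$.

### 2.1. Virtual Nesting Policy

On leg $i$, product $j$ belongs to class $c_i(j)\in\{1,\dots,\bar c+1\}$. The protection levels range over
$$\Theta=\{y:\ 0\le y_{i1}\le\dots\le y_{i\bar c}\le x_i^0,\ \ i=1,\dots,m\},$$
and $y_{i0}=0$ by convention.

### 2.2. Demand Model

A random finite number $T$ of customers arrive. Customer $t$ has a ranked list $l_t$ of acceptable products and requests a quantity $q_t>0$. The joint law of these data is arbitrary. In particular, no moment of $T$ is assumed finite.

Before customer $t$ is served, leg $i$ loses capacity $\zeta_{t,i}$. These perturbations are independent of one another and of demand, and uniform on $[0,\epsilon]$ for a fixed $\epsilon>0$. A sample path $\omega$ records the demand and the perturbations.

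### 2.3. Sample Path Revenues

A customer with list $l=(j_1,\dots,j_p)$ and quantity $q$ who faces capacities $x$ buys, in turn,
$$u_{j_k}=\min\Big\{q-\sum_{h<k}u_{j_h},\ \min_{i\in A_{j_k}}\Big(x_i-y_{i,c_i(j_k)-1}-\sum_{h<k}a_{ij_h}u_{j_h}\Big)^+\Big\},\tag{1}$$
and nothing else. Call this allocation $u(x,y,l,q)$. Starting from $x(1)=x^0$, put
$$X_t=x(t)-\zeta_t,\qquad u(t)=u(X_t,y,l_t,q_t),\qquad x(t+1)=X_t-Au(t).$$
The revenue is $R(y,\omega)=\sum_{t\le T}\langle r,u(t)\rangle$. It is bounded because capacity is finite. The problem is to maximize $g(y)=\mathrm E R(y,\omega)$ over $\Theta$.

Given finitely many hyperplanes, called *walls*, remove them from the interior of $\Theta$. We call the closures of the remaining components *cells*. They are full-dimensional polytopes that cover $\Theta$.

**Lemma 1.** *There are finitely many walls, all through the origin, and constants $M,L>0$ with the following properties.*

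*(a) Every $R(\cdot,\omega)$, and hence $g$, is $M$-Lipschitz on $\Theta$.*

*(b) For each cell $P$ and each $y\in P$, the function $R(\cdot,\omega)$ is a.s. affine on a neighborhood of $y$ in $P$. Its gradient $G_P(y,\omega)$ there has norm at most $M$.*

*(c) The mean $v_P(y)=\mathrm E G_P(y,\omega)$ is $L$-Lipschitz on $P$, and*
$$|g(z)-g(y)-\langle v_P(y),z-y\rangle|\le L\|z-y\|^2\qquad(y,z\in P).\tag{2}$$

The proof is in the appendix.

## 3. Stochastic Approximation Algorithm

### 3.1. Algorithm Overview

Let $\omega_1,\omega_2,\dots$ be independent copies of $\omega$, and let $\Pi$ be the projection onto $\Theta$. From any $y_1\in\Theta$, the algorithm computes
$$y_{k+1}=\Pi(y_k+\rho_kG_k),\qquad G_k=G_{P_k}(y_k,\omega_k).$$
Here $P_k$ is a cell containing $y_k$, chosen by any measurable rule before $\omega_k$ is drawn. Whenever $\nabla_yR(y_k,\omega_k)$ exists, it equals $G_k$. The cell only settles ties, at which vRV leave the derivative undefined.

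The algorithm of vRV uses $\rho_k=a/k$ with $a>0$. This is a special case of
$$\rho_k>0,\qquad \sum_k\rho_k=\infty,\qquad\sum_k\rho_k^2<\infty.\tag{3}$$

Put $v_k=v_{P_k}(y_k)$ and $\xi_k=G_k-v_k$. The errors $\xi_k$ are martingale differences bounded by $2M$. Since projection does not increase distances, $\|y_{k+1}-y_k\|\le M\rho_k$, and
$$\|y_{k+1}-z\|^2\le\|y_k-z\|^2+2\rho_k\langle G_k,y_k-z\rangle+M^2\rho_k^2\qquad(z\in\Theta).\tag{4}$$

A point $z\in\Theta$ is a *Kuhn–Tucker point* if there is no $w\in\Theta$ such that
$$\langle v_P(z),w-z\rangle>0\quad\text{for every cell }P\ni z.\tag{5}$$
Let $\Theta^*$ be the set of these points. If $g$ is differentiable at $z$, then (2) gives $v_P(z)=\nabla g(z)$ for every $P\ni z$, and the definition is the usual one. In general, by the minimax theorem, it says that some convex combination of the $v_P(z)$ lies in the normal cone of $\Theta$ at $z$. This is Clarke's condition, with limiting gradients taken from within $\Theta$.

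### 3.2. Convergence

The five conditions of vRV are as follows.

**Condition 1.** The step sizes are positive, tend to zero, and have infinite sum.

**Condition 2.** The set $\Theta$ is compact and is given by continuously differentiable constraints whose active gradients are linearly independent.

**Condition 3.** For each $s>0$, the maximum of $\|\sum_{j=k}^K\rho_j\xi_j\|$ over all $K\ge k$ with $\sum_{j=k}^{K-1}\rho_j\le s$ tends to zero in probability as $k\to\infty$.

**Condition 4.** The function $g$ is continuously differentiable.

**Condition 5.** $\rho_k\mathrm E\|\xi_k\|^2\to0$.

**Theorem 1.** *Let the step sizes satisfy (3). Then Conditions 1, 2, 3, and 5 hold. If $g$ is differentiable on $\Theta$, then Condition 4 also holds, and $\operatorname{dist}(y_k,\Theta^*)\to0$ a.s.*

**Proof.** Conditions 1 and 5 are immediate. Condition 2 holds because $\Theta$ is a product of nondegenerate simplices. Doob's inequality, $\mathrm E\sup_K\|Z_K\|^2\le4\sup_K\mathrm E\|Z_K\|^2$ for a martingale $Z$, gives
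$$\mathrm E\sup_{K\ge k}\Big\|\sum_{j=k}^K\rho_j\xi_j\Big\|^2\le16M^2\sum_{j\ge k}\rho_j^2\to0,$$
and Condition 3 follows.

Now let $g$ be differentiable. Its gradient is $L$-Lipschitz on each cell. Cutting a segment at the cell boundaries shows that it is $L$-Lipschitz on $\Theta$. This proves Condition 4 and extends (2), with $\nabla g$ in place of $v_P$, to all $y,z\in\Theta$.

Define
$$V(y)=\max_{z\in\Theta}\{g(z)-L\|z-y\|^2\},\qquad \Delta(y)=V(y)-g(y)\ge0.$$
Both functions are Lipschitz on $\Theta$, since $V$ is a maximum of uniformly Lipschitz functions. If $\Delta(y)=0$, then (2) gives $\langle\nabla g(y),z-y\rangle\le2L\|z-y\|^2$ for all $z\in\Theta$. Letting $z$ approach $y$ along segments shows that $y\in\Theta^*$. By compactness, it is therefore enough to prove that $\Delta_k=\Delta(y_k)\to0$ a.s.

Write $\mathrm E_k$ for expectation given the history before $\omega_k$ is drawn. Fix this history, and let $z$ attain the maximum in $V(y_k)$. Using the same $z$ in $V(y_{k+1})$, and then (4) and (2), we get
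$$\begin{aligned}\mathrm E_kV(y_{k+1})&\ge V(y_k)+2L\rho_k\langle\nabla g(y_k),z-y_k\rangle-LM^2\rho_k^2\\&\ge V(y_k)+2L\rho_k\Delta_k-LM^2\rho_k^2.\end{aligned}$$
Take expectations and sum. Since $V$ is bounded, $\mathrm E\sum_k\rho_k\Delta_k<\infty$.

Finally, $|\Delta_{k+1}-\Delta_k|\le C\rho_k$ for a constant $C$, so
$$\sum_k|\Delta_{k+1}^2-\Delta_k^2|\le\sum_k(2C\rho_k\Delta_k+C^2\rho_k^2)<\infty\quad\text{a.s.}$$
Thus $\Delta_k$ converges a.s. The limit is zero because $\sum\rho_k\Delta_k<\infty$ while $\sum\rho_k=\infty$. □

The fact about sequences proved in the last paragraph is standard; see, for example, Alber et al. (1998).

The original theorem asserts Condition 4, so Theorem 1 proves it in every instance in which it is true. The next result shows that convergence survives in the remaining instances.

**Theorem 2.** *Let $\rho_k=a/k$, and let $\Theta^*$ be defined through (5). Then $\operatorname{dist}(y_k,\Theta^*)\to0$ a.s., whether or not $g$ is differentiable.*

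**Proof.** The martingales $\sum_j j^{1/3}\rho_j\xi_j$ and $\sum_jj^{1/3}\rho_j\langle\xi_j,y_j\rangle$ are bounded in $L^2$. By Doob's inequality they are a.s. bounded. Fix such an outcome; the constants below may depend on it.

Summation by parts gives $\sum_{j=k}^{K-1}\rho_j\langle\xi_j,y_j-z\rangle=O(k^{-1/3})$, uniformly in $K>k$ and $z\in\Theta$. Summing (4) then yields
$$\|y_K-z\|^2\le\|y_k-z\|^2+2\sum_{j=k}^{K-1}\rho_j\langle v_j,y_j-z\rangle+O(k^{-1/3}).\tag{6}$$
Also, by (2),
$$\langle v_j,y_j-z\rangle\le g(y_j)-g(z)+L\|y_j-z\|^2\qquad\text{if }z\in P_j.\tag{7}$$

*Step 1: The values $g(y_k)$ converge.* Let $N$ be the number of walls, $b=1/(12N+18)$, and $f_k=g(y_k)-k^{-b}$. Take $k$ large and put $\eta=k^{-2b}$.

One of the $N+1$ intervals $(\eta^{i+1},\eta^i]$, $1\le i\le N+1$, contains none of the distances from $y_k$ to the walls. Let $\delta$ be its right endpoint. Then every wall within $\delta$ of $y_k$ is within $\eta\delta$ of it, and
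$$\delta\le\eta,\qquad k^{-1/3}=\eta^{2N+3}\le\eta\delta^2.$$

Hoffman (1952) proved that if a system $Hz\le h$ is solvable, then the distance from any $y$ to its solution set is at most $C_H\|(Hy-h)^+\|$, where $C_H$ depends only on $H$. There are finitely many sets of walls, and every wall contains $0\in\Theta$. Hence some $z\in\Theta$ lies on all the walls within $\delta$ of $y_k$ and satisfies $\|z-y_k\|=O(\eta\delta)$. For large $k$ this point lies in $B(y_k,\delta)$, which the other walls miss. So every cell that meets this ball contains $z$.

Put $K=k+\lfloor\delta k/(aM)\rfloor$. Then $\sum_{j=k}^{K-1}\rho_j\le\delta/M$, so $y_k,\dots,y_K$ lie in the ball. Substitute (7) in (6), and use $|g(z)-g(y_k)|=O(\eta\delta)$, to get
$$\sum_{j=k}^{K-1}\rho_j\big(g(y_j)-g(y_k)\big)\ge-C\eta\delta^2=-C\delta^2k^{-2b}.$$
On the other hand, $K\le2k$ and $\delta k\ge k^{5/6}$, so for a constant $c>0$,
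$$\sum_{j=k}^{K-1}\rho_j(k^{-b}-j^{-b})\ge ab(2k)^{-b-2}\sum_{j=k}^{K-1}(j-k)\ge c\,\delta^2k^{-b}.$$
Adding these bounds gives $\sum_{j=k}^{K-1}\rho_j(f_j-f_k)>0$ for all large $k$.

Thus some $k'\in(k,K)$ has $f_{k'}>f_k$. Moreover, $f_j\ge f_k-Mk^{-2b}$ for $k\le j\le k'$, because these iterates lie in the ball. Repeating the argument from $k'$, and so on, gives $\liminf_jf_j\ge f_k$. This holds for every large $k$, so the bounded sequence $f_k$ converges. Hence $g(y_k)$ converges.

*Step 2: Every limit point is in $\Theta^*$.* Let $z$ be a limit point. By Step 1, $g(y_j)\to g(z)$. Suppose that $w$ satisfies (5). There are finitely many cells, they are closed, and each $v_P$ is continuous. So there is $\gamma>0$ such that, whenever $y_j$ is close enough to $z$, we have $z\in P_j$ and $\langle v_j,w-y_j\rangle\ge\gamma$.

Fix a small $\tau>0$. Let $k\to\infty$ along a subsequence with $y_k\to z$, and choose $K$ so that $\sum_{j=k}^{K-1}\rho_j\to\tau$. The iterates from $k$ to $K$ stay within $M\tau+o(1)$ of $z$. Applying (6) and (7) at $z$, and (6) at $w$, gives
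$$\|y_K-z\|^2\le2LM^2\tau^3+o(1),\qquad\|y_K-w\|^2\le\|z-w\|^2-2\gamma\tau+o(1).$$
But $\|y_K-w\|^2\ge\|z-w\|^2-2\|z-w\|\,\|y_K-z\|$. Therefore $\gamma\tau\le\sqrt{2L}\,M\|z-w\|\tau^{3/2}$, which is false for small $\tau$. Thus $z\in\Theta^*$, and compactness completes the proof. □

## 4. Examples

The first example gives a class of networks for which the original theorem holds exactly as stated. The second shows that some restriction is needed for Condition 4.

**Example 1.** Suppose that any two products on the same list use either identical or disjoint sets of legs. This covers independent demand, parallel flights, and Examples 1–5 of vRV.

Consider (1) with $q=\infty$. When the customer reaches product $j$, her total purchases on the route $A_j$ change from $W$ to
$$\max\Big\{W,\ \min_{i\in A_j}(x_i-y_{i,c_i(j)-1})\Big\}.$$
Her purchases are therefore linear once the order of the numbers $0$ and $x_i-y_{ic}$ is fixed. In Step 1 of the appendix we may use the hyperplanes on which two of these numbers agree. The resulting walls are $y_{ic}=y_{ic'}$, and they miss the interior of $\Theta$. So $\Theta$ is the only cell, $g$ is differentiable by (2), and all of Theorem 1 applies.

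**Example 2.** Take two legs of capacity 1, with protection levels $y_1$ and $y_2$, and let $\epsilon<1$. Products 1 and 2 use legs 1 and 2, respectively, in the low class. Product 3 uses both legs in the high class. All fares equal 1. There is one customer, with list $(1,2,3)$ and quantity uniform on $(0,2]$.

Let $y\in[0,1-\epsilon)^2$. With unlimited demand she would buy the amounts
$$1-\zeta_{1,1}-y_1,\qquad1-\zeta_{1,2}-y_2,\qquad\min\{y_1,y_2\}.$$
Their sum is $S=2-\zeta_{1,1}-\zeta_{1,2}-\max\{y_1,y_2\}$, and $R=\min\{q,S\}$. Since $\mathrm E[R\mid S]=1-(2-S)^2/4$,
$$g(y)=1-\frac{\epsilon^2}{24}-\frac14\big(\epsilon+\max\{y_1,y_2\}\big)^2.$$
This function is not differentiable where $y_1=y_2$, so Condition 4 fails at interior points of $\Theta$. The first two purchases absorb the perturbations, and the third compares two protection levels with no noise left.

## 5. Conclusions

For the perturbed model with step sizes $a/k$, the algorithm approaches the Kuhn–Tucker set almost surely, whether or not that set is connected. When expected revenue is differentiable, Lemma 1 and a short telescoping argument prove this for all step sizes satisfying (3). Substitution among overlapping routes can leave kinks in expected revenue, and at those points stationarity is meant in Clarke's sense. As in vRV, the guarantee is stationarity and not global optimality.

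## Appendix. Proof of Lemma 1

*Step 1: One customer.* We construct a finite family $\Phi$ of nonzero linear forms $\varphi(x,y,q)=\langle\alpha,x\rangle+\langle\beta,y\rangle+\gamma q$ with two properties.

1. For each list, $u$ agrees with a linear map on any set of triples $(x,y,q)$, $q>0$, on which no member of $\Phi$ takes both signs.
2. A form with $\alpha=0$ also has $\gamma=0$.

Fix a list, and let $S_k(x,y)$ be the sum of the first $k$ purchases in (1) when $q=\infty$. For finite $q$, the corresponding sum is $\min\{q,S_k\}$. The $S_k$ are built from linear forms by sums, differences, minima, and positive parts. So finitely many hyperplanes through the origin cut $(x,y)$-space into closed full-dimensional cones on which every $S_k$ is linear.

Put the forms defining these hyperplanes in $\Phi$. Add $q-S$ for each nonzero linear piece $S$ of each $S_k$; a zero piece needs no comparison because $q>0$. Doing this for each of the finitely many lists gives property 1.

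For property 2, we must show that each such $S$ depends on $x$. Take an interior point of its cone. There $S>0$; let $j$ be the first product bought in a positive amount. Replace $x$ by $x-\delta A_j$ for small $\delta>0$. Earlier purchases remain zero, the purchase of $j$ falls by $\delta$, and the capacities left for later purchases are unchanged. Thus $S$ falls by $\delta$, as required.

The walls are the hyperplanes $\langle\beta,y\rangle=0$ given by the forms with $\alpha=0$.

*Step 2: A Lipschitz bound independent of $T$.* Fix $\omega$. The allocations are continuous and piecewise affine in $y\in\Theta$, with finitely many pieces. Fix a full-dimensional piece on which all of them are affine, and call customer $t$ *active* if $u(t)$ is not constant there. Choose a point of the piece at which no nonconstant $u_j(t)$ equals $0$ or $q_t$.

At this point, an active customer makes a purchase strictly between $0$ and $q_t$. Her first positive purchase is therefore less than $q_t$. By (1), it lowers the capacity of some leg $i$ to exactly one of $y_{i0},\dots,y_{i\bar c}$. Capacities never increase, so each level is reached from above at most once. Hence at most $m(\bar c+1)$ customers are active.

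Let $J_t$ be the Jacobian of $\sum_{h<t}u(h)$ on the piece, so that $X_t$ has Jacobian $-AJ_t$. The map $u$ is Lipschitz in $(x,y)$, uniformly in $l$ and $q$. Therefore $1+\|J_t\|$ grows by at most a fixed factor at an active customer. It is unchanged at every other customer. Since $J_1=0$, the $J_t$ are bounded uniformly in $t$, $\omega$, and the piece.

This proves (a). It also gives a common Lipschitz constant $\kappa$ for all the maps $y\mapsto\varphi(X_t(y),y,q_t)$ with $\varphi\in\Phi$.

*Step 3: Kinks within a cell are rare.* Fix a cell $P$, a point $y\in P$, and $\delta>0$. We show that
$$\Pr\{R(\cdot,\omega)\text{ is not affine on }P\cap B(y,\delta)\}\le C\delta,\tag{8}$$
where $C$ does not depend on $P$, $y$, or $\delta$.

Let $E_t$ be the event that $\sum_{h<t}\zeta_{h,i}<x_i^0$ for some leg $i$. Outside $E_t$, the perturbations alone have exhausted every leg, and customer $t$ buys nothing under any feasible protection levels. By Markov's inequality,
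$$\sum_{t\ge1}\Pr(E_t)\le\sum_{t\ge1}\sum_ie^{x_i^0}\big(\mathrm Ee^{-\zeta_{1,1}}\big)^{t-1}<\infty.$$

Call $\omega$ *bad* if, for some $t\le T$ and some form with $\alpha\ne0$, the event $E_t$ occurs and $|\varphi(X_t(y),y,q_t)|\le\kappa\delta$. Condition on the demand and on $\zeta_1,\dots,\zeta_{t-1}$. This determines $E_t$, and the value of the form is a constant minus $\langle\alpha,\zeta_t\rangle$. Its density is at most $1/(\epsilon\max_i|\alpha_i|)$. A union bound over $t$ and $\Phi$ shows that $\omega$ is bad with probability at most $C\delta$.

Suppose that $\omega$ is not bad, $t\le T$, and $E_t$ occurs. As $y'$ ranges over $P\cap B(y,\delta)$, no value $\varphi(X_t(y'),y',q_t)$ takes both signs. For $\alpha\ne0$ this follows from the choice of $\kappa$. For $\alpha=0$ it follows from the definition of a cell. Property 1 and induction on $t$ now show that every $u(t)$ is affine on this set. This proves (8).

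Letting $\delta\downarrow0$ in (8) proves (b), with the bound on $G_P$ coming from (a). Set $G_P=0$ on the exceptional null event.

For (c), take distinct $y,z\in P$ and put $\delta=2\|z-y\|$. Outside an event of probability at most $C\delta$, both
$$G_P(z,\omega)-G_P(y,\omega)\qquad\text{and}\qquad R(z,\omega)-R(y,\omega)-\langle G_P(y,\omega),z-y\rangle$$
vanish. They are always bounded by $2M$ and $2M\|z-y\|$, respectively. Taking expectations proves (c) with $L=4CM$. □
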